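# A Reflected Doubly Robust Instrumental Variable Estimator for Time-to-Event Data: Minimax Rates without Lower Bounds on Instrument Strength or Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Talisa and Chang (2025) proposed a one-step instrumental variable (IV) estimator of the average treatment effect (ATE) on cumulative incidence, and bounded its remainder by products of nuisance errors. Their estimator divides by the first stage, the instrument probability and the probability of remaining uncensored. Their assumptions let all three approach zero, and the estimator can then be inconsistent even with known nuisances. We propose a tuning-free modification and bound its error uniformly over the effect curve. The bound holds for every distribution of the three denominators, every sample size, and four separate nuisance errors measured in any $L^r$ norm with $r\ge2$. Under regularity conditions that leave the denominators free, we prove a matching minimax lower bound with no logarithmic gap. We also obtain a necessary and sufficient condition for efficient estimation, under which simultaneous confidence bands are valid.

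## 1. Introduction

IV methods identify treatment effects despite unmeasured confounding. Wang and Tchetgen Tchetgen (2018) and Qiu et al. (2021) identified the ATE as an average of conditional Wald ratios. Li, Talisa and Chang (2025), hereafter LTC, studied this estimand for right-censored outcomes. Their Theorem 3 bounds the remainder of a one-step estimator at a fixed time by three products of nuisance errors. Related estimators for censored data appear in Xia et al. (2022) and Lee et al. (2023). Such product bounds rely on denominators bounded away from zero. Recent theory still assumes a uniformly strong first stage and then asks for $o(n^{-1/4})$ nuisance errors (Chen and Cui, 2026). An instrument such as physician preference, however, may barely affect the treatment of some patients.

Small denominators slow estimation in other problems (Khan and Tamer, 2010; Graham and Powell, 2012), and the usual remedy is a threshold (Aronow and Carnegie, 2013; Ma and Wang, 2020). Closest to our work, Dorn (2025) gives $L^r$ rate conditions under which thresholded doubly robust tests are valid for the unconfounded ATE with polynomial propensity tails. Balakrishnan et al. (2023) and Jin and Syrgkanis (2025) show that product remainders are optimal for several regular functionals when only the accuracy of the nuisance estimates is known. We adopt their minimax framework.

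We make three contributions.

1. We construct an estimator that needs no threshold, tail exponent or nuisance rate. We bound its risk for the whole curve while all three denominators may vanish (Theorem 1).
2. We show that no estimator has a smaller order of risk, even at a single time and even if it knows the nuisance rates (Theorem 2).
3. We determine exactly when efficient estimation is possible (Theorem 3). In particular, $o(n^{-1/4})$ errors in $L^2$ suffice only if the first stage is bounded away from zero.

Sections 2 and 3 give the setting and identification. Section 4 presents the estimator and the theorems, Section 5 gives explicit rates, and Section 6 concludes. Proofs are in the Supplementary Materials.

## 2. Setting and Notation

### 2.1 Time-to-event outcomes

We observe $n$ independent copies of $O=(\tilde T,\Delta,A,X,Z)$. Here $A$ is a binary treatment, $Z$ a binary instrument and $X$ the covariates. The failure and censoring times $T,C$ take values in $(0,\infty]$, with $\tilde T=T\wedge C$ and $\Delta=1(T\le C)$. Unmeasured confounders are denoted by $U$. Fix a horizon $t$.

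The nuisances $\eta=(\gamma,\pi,F,G)$ are functions of $x$, which we usually suppress:
$$\gamma_z=\Pr(Z=z\mid x),\qquad \pi_z=\Pr(A=1\mid z,x),$$
$$F_{za}(s)=\Pr(T\le s\mid z,a,x),\qquad G_{za}(s)=\Pr(C>s\mid z,a,x).$$
Put $S=1-F$ and
$$\mu_z=\pi_zF_{z1}+(1-\pi_z)F_{z0},\qquad \rho=\mu_1-\mu_0,\qquad \delta=\pi_1-\pi_0 .$$
We identify measures with their distribution functions. For a function of time, $|\cdot|_{\sup}$ and $|\cdot|_V$ are its supremum norm and total variation on $[0,t]$. For a function of $X$, $\|\cdot\|_r$ is its $L^r$ norm.

### 2.2 Causal estimand

Let $T^a$ be the potential failure time and $R^a(s)=1(T^a\le s)$. The conditional and average effect curves are
$$\tau(s)=E\{R^1(s)-R^0(s)\mid X\},\qquad \Psi(s;P)=E\,\tau(s),\qquad 0\le s\le t .$$
Thus $|\tau|_{\sup}\le1$ and $|\tau|_V\le2$.

## 3. Identification of Average Treatment Effect

We impose the following almost surely and for all $s\le t$.

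- **A1 (Consistency).** $A=A^Z$ and $T=T^{A,Z}$.
- **A2 (Relevance).** $\delta\ne0$.
- **A3 (Positivity).** $\gamma_z>0$, $0<\pi_z<1$ and $G_{za}(t)>0$.
- **A4 (Noninformative censoring).** $T\perp C\mid(Z,A,X)$.
- **A5 (Exclusion).** $T^{a,z}=T^a$.
- **A6 (Exchangeability).** $R^a(s)\perp(Z,A)\mid(X,U)$.
- **A7.** One of the following holds.
  1. $Z\perp U\mid X$, and $E(A\mid Z=1,X,U)-E(A\mid Z=0,X,U)=\delta$.
  2. $\operatorname{cov}\{R^0(s),Z\mid X\}=0$, and $E\{R^1(s)-R^0(s)\mid X,U\}=\tau(s)$.

These are the assumptions of LTC, imposed at each time, with one change. LTC assume $T\perp C\mid(A,X)$, which does not give independence within an instrument arm. We therefore condition on both $Z$ and $A$, as Xia et al. (2022) do.

By A1, A5 and A6,
$$\mu_z=E(R^0\mid Z=z,X)+E\{A\,E(R^1-R^0\mid X,U)\mid Z=z,X\}.$$
Under either part of A7, differencing over $z$ gives the known identity $\tau=\rho/\delta$.

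## 4. Proposed Estimator

### 4.1 The one-step estimator and its failure

Let $X$ be uniform on $(0,1/2)$, $\gamma_1=1/2$, $\pi_z=1/2+(z-1/2)X$ and $C=\infty$. Let $T^0=T^1$ be independent of everything else, with $\Pr(T\le t)=1/2$. Then A1–A7 hold.

With the true nuisances, the LTC estimator is the average of the variables $\pm1/X_i$ with independent fair signs. These are symmetric with tails $\Pr(1/X>y)=2/y$ for $y\ge 2$, so the average converges in law to a nondegenerate Cauchy variable. The estimator is therefore inconsistent. The estimator below has error $O(n^{-1/3})$ in this example.

### 4.2 Efficient influence function

Hats denote quantities computed from fitted nuisances $\hat\eta$. Let $N(s)=1(\tilde T\le s,\Delta=1)$ and $\hat\Lambda(du)=\hat F(du)/\hat S(u-)$. With all fits evaluated at $(Z,A,X)$, define
$$\hat Y(s)=\hat F(s)+\hat S(s)\int_{(0,s]}\frac{N(du)-1(\tilde T\ge u)\hat\Lambda(du)}{\hat S(u)\hat G(u-)} .$$
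Let $\hat\tau$ be $\hat\rho/\hat\delta$, rescaled if necessary so that $|\hat\tau|_V\le2$:
$$\hat\tau=\frac{\hat\rho/\hat\delta}{\max(1,|\hat\rho/\hat\delta|_V/2)} .$$
The pseudo-outcome is the process
$$\hat\phi=\hat\tau+\frac1{\hat\delta}\left[\hat\rho-\hat\tau\hat\delta+\frac{2Z-1}{\hat\gamma_Z}\bigl\{\hat Y-\hat\mu_Z-\hat\tau\,(A-\hat\pi_Z)\bigr\}\right],\tag{1}$$
with $\hat\phi=0$ if $\hat\delta=0$.

At the true nuisances, (1) minus $\Psi$ is the efficient influence function of Wang and Tchetgen Tchetgen (2018), after the standard adjustment for censoring (van der Laan and Robins, 2003). We call an estimator efficient if it is asymptotically linear with this influence function.

### 4.3 Reflected estimator and its asymptotic properties

Put $\hat d=|\hat\delta|$, $\hat q=\min_{z,a}\hat\gamma_z\hat G_{za}(t)$ and $\hat d_*=\hat d\sqrt{\hat q}$. Small $\hat d$ amplifies bias, and small $\hat d_*$ amplifies noise.

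Rank the observations in increasing order of $\hat d$, and again in increasing order of $\hat d_*$. Then sort them by the smaller of their two ranks. Break all ties by index, and let $(k)$ denote the $k$th observation in this order. For each $s$, set $\Sigma_0(s)=0$ and
$$\Sigma_k(s)=\text{the point of }[-2k,2k]\text{ nearest to }\Sigma_{k-1}(s)+\hat\phi_{(k)}(s),\qquad \hat\Psi(s)=\Sigma_n(s)/n .\tag{2}$$
The $k$ least reliable observations can thus contribute at most $2k$ in total. The recursion is a discrete two-sided Skorokhod reflection (see Kruk et al., 2007). It plays the role of Lepski's (1990) method without needing error bounds as input.

**Nuisance errors.** Let $\operatorname{rel}(u,v)=|u-v|/\max(u,v)$. This is a metric on $(0,\infty)$, since it equals $1-e^{-|\log u-\log v|}$. For two sets of nuisances, define the following functions of $x$, with values in $[0,1]$:
$$e_\gamma=\max_z\operatorname{rel}(\gamma_z,\gamma_z'),\qquad e_G=\max_{z,a}\sup_{s\le t}\operatorname{rel}\{G_{za}(s),G'_{za}(s)\},$$
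$$e_\pi=\max_z|\pi_z-\pi_z'|,\qquad e_F=\tfrac12\max_{z,a}|F_{za}-F'_{za}|_V .$$
Fix $r\in[2,\infty]$ and $\epsilon=(\epsilon_\gamma,\epsilon_G,\epsilon_\pi,\epsilon_F)\in[0,1]^4$. Two sets of nuisances are *within $\epsilon$* if $\|e_j\|_r\le\epsilon_j$ for all four $j$.

Fix $c\in(0,1/2)$. Constants in $\lesssim$ and $\asymp$ depend only on $c$ unless we say otherwise. Let $P_0$ satisfy A1–A7, with nuisances $\eta^\circ$ and $S^\circ_{za}(t)\ge c$. Write
$$d=|\delta^\circ|,\qquad q=\min_{z,a}\gamma_z^\circ G^\circ_{za}(t),\qquad d_*=d\sqrt q .$$
Let $\mathcal P(\epsilon)$ contain the laws that satisfy A1–A7, have the covariate law of $P_0$, have nuisances within $\epsilon$ of $\eta^\circ$, and obey $\gamma\le2\gamma^\circ$ and $G\le2G^\circ$ on $[0,t]$. For a statement about a single law, take $P=P_0$ below.

- **Condition C1.** The fit $\hat\eta$ is fixed, for instance by conditioning on an independent sample, and is within $\epsilon$ of $\eta^\circ$. Moreover $\hat S(t)\ge c$, $\hat\gamma\ge c\gamma^\circ$, and $\hat G\ge cG^\circ$ on $[0,t]$.

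The last two inequalities hold whenever $\hat\gamma,\hat G\ge c$, but they also let these probabilities vanish. Nothing is assumed about the size of $\hat\delta$.

**The rate.** We use moduli of continuity in the spirit of Donoho and Liu (1991). With suprema over $f,g:\mathcal X\to[0,1]$ such that $\|f\|_r\le u$ and $\|g\|_r\le v$, define
$$\omega_1(u,v)=\sup E\min(1,fg/d),\qquad \omega_2(u,v)=\sup E\{\min(1,f/d)\min(1,g/d)\}.$$
The noise and bias terms are
$$\omega_0=\sup\{E\min(1,f/d_*):f\ge0,\ \|f\|_2\le n^{-1/2}\},\tag{3}$$
$$\mathcal B=\omega_1(\epsilon_\gamma\vee\epsilon_G,\epsilon_F)+\omega_1(\epsilon_\gamma,\epsilon_\pi)+\omega_2(\epsilon_\pi,\epsilon_\pi\vee\epsilon_F).\tag{4}$$
The three terms of (4) replace the three products in Theorem 3 of LTC.

**Theorem 1 (Upper bound).** *Under C1, for every $n$ and every $P\in\mathcal P(\epsilon)$,*
$$E_P\sup_{s\le t}|\hat\Psi(s)-\Psi(s;P)|\lesssim\omega_0+\mathcal B .$$

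The estimator does not depend on $r$ or $\epsilon$, so the bound holds simultaneously for all choices that satisfy C1.

The lower bound requires room to perturb $P_0$. At $P_0$, define the following measures on $(0,\infty]$:
$$\tau=\rho/\delta,\qquad \xi=\mu_z-\pi_z\tau,\qquad \nu_z=F_{z1}-F_{z0}-\tau,$$
$$Q_{a,a_0,a_1}=\xi+a\tau+\sum_{z=0}^1(a_z-\pi_z)\nu_z,\qquad a,a_0,a_1\in\{0,1\}.\tag{5}$$
The measure $\xi$ does not depend on $z$. The $Q$'s are the laws of $T^a$ in an additive confounding model with $U=(A^0,A^1)$.

- **Condition C2.** The law of $X$ has no atoms, and $c\le\pi_z\le1-c$. There are $t_0\in(0,t)$ and probability measures $H=H_x$ such that:
  1. $cH\le Q_{a,a_0,a_1}\le H/c$, and $H$ gives mass at least $c$ to each of $(t_0,t]$ and $(t,\infty]$;
  2. $G_{za}(t_0)\le\min\{1-c,\,G_{za}(t)/c\}$;
  3. $|\nu_z(t)|\ge c$, which is required only if $\epsilon_\pi>\epsilon_F$.
- **Condition C3.** Some $f$ attaining at least $c\,\omega_0$ in (3) satisfies $\|\min(d,f/\sqrt q)\|_r\le\epsilon_F$.

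Part 3 of C2 says that confounding is present. Condition C3 says that the accuracy claimed for $\hat F$ does not exclude a perturbation that $n$ observations cannot detect. After decreasing $c$, it holds if $q$ is bounded below, $r=2$ and $\epsilon_F\ge n^{-1/2}$.

Condition C2 puts no lower bound on any denominator. To see this, let
$$K=H(\cdot\mid(t_0,t])-H(\cdot\mid(t,\infty]),\tag{6}$$
and suppose $H$ gives mass $1/2$ to each of these intervals. Take $\pi_z=1/2+(z-1/2)\delta$ and $Q_{a,a_0,a_1}=H+(a_0+a_1-1)K/4$, with no censoring in $(t_0,t]$. For an atomless $X$, C2 then holds with $c=1/4$ for arbitrary functions $0<|\delta|\le1/2$, $0<\gamma_1<1$ and $0<G(t)\le1/2$.

**Theorem 2 (Lower bound).** *Under C2 there is $c'>0$, depending only on $c$, such that for all $n$ and $\epsilon$, every estimator $\tilde\Psi$ satisfies*
$$\sup_{P\in\mathcal P(\epsilon)}P\{|\tilde\Psi-\Psi(t;P)|\ge c'\mathcal B\}\ge\tfrac14 .$$
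*The estimator may depend on $P_0$, $r$ and $\epsilon$. If C3 also holds, $\mathcal B$ can be replaced by $\omega_0+\mathcal B$.*

Take $\hat\eta=\eta^\circ$. Under C2 and C3, the two theorems show that the minimax risk over $\mathcal P(\epsilon)$ has order $\omega_0+\mathcal B$, both at time $t$ and for the whole curve.

Let $\phi^\circ$ be (1) evaluated at $\eta^\circ$. Put $D=\phi^\circ-\Psi(\cdot\,;P_0)$ and $\sigma^2=E_{P_0}D(t)^2$.

**Theorem 3 (Efficiency).** *Fix $P_0$, let $\epsilon=\epsilon_n\to0$, and consider the condition*
$$E(d_*^{-2})<\infty\quad\text{and}\quad\sqrt n\,\mathcal B\to0.\tag{7}$$

*(a) Under C1 and (7), every sequence $P_n\in\mathcal P(\epsilon_n)$ satisfies*
$$\bigl|\hat\Psi-\Psi(\cdot\,;P_n)-(\mathbb P_n-P_n)\phi^\circ\bigr|_{\sup}=o_p(n^{-1/2}),$$
*and $\sqrt n\{\hat\Psi(t)-\Psi(t;P_n)\}\Rightarrow N(0,\sigma^2)$.*

*(b) Under C1 and (7), with data from $P_0$, the process $\sqrt n(\hat\Psi-\Psi)$ converges weakly in $\ell^\infty[0,t]$ to the centered Gaussian process with the covariance of $D$. For independent fair signs $\zeta_k$, the conditional law of*
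$$n^{-1/2}\sum_{k>\sqrt n}\zeta_k(\hat\phi_{(k)}-\hat\Psi)$$
*converges in probability to the same limit.*

*(c) Assume C2 and C3. Suppose some estimator satisfies $\sqrt n\{\tilde\Psi-\Psi(t;P_n)\}\Rightarrow N(0,\tilde\sigma^2)$ along every sequence $P_n\in\mathcal P(\epsilon_n)$, for one finite $\tilde\sigma^2$. Then (7) holds. The conclusion $\sqrt n\,\mathcal B\to0$ does not need C3.*

Part (b) yields pointwise intervals and simultaneous confidence bands when the limit is nondegenerate.

### 4.4 Estimation of nuisances

Any learners may be used with cross-fitting (Chernozhukov et al., 2018). Compute (2) in each of a fixed number of equal folds, using fits from the other folds, and average. The risk bounds and expansions then hold fold by fold, and no Donsker condition on the learners is needed.

We measure the error of $\hat F$ in total variation because censoring produces a cross integral (Ying, 2023; Westling et al., 2024). This suits discrete time and estimators of the hazard function. The fit $\hat G$ may be a step function.

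## 5. Explicit Rates

Define $r'$ by $1/r+1/r'=1/2$.

**Corollary 1.**

*(a) If $d_*\ge c$, then*
$$\omega_0+\mathcal B\asymp n^{-1/2}+(\epsilon_\gamma+\epsilon_G)\epsilon_F+\epsilon_\gamma\epsilon_\pi+\epsilon_\pi(\epsilon_\pi+\epsilon_F).$$

*(b) For every $P_0$, we have $\omega_0+\mathcal B\to0$ if $n\to\infty$, $\epsilon_\pi\to0$ and $(\epsilon_\gamma+\epsilon_G)\epsilon_F\to0$.*

*(c) If all four errors equal $\varepsilon$, then $\mathcal B\asymp\omega_2(\varepsilon,\varepsilon)$. Moreover $\omega_2(\varepsilon,\varepsilon)/\varepsilon^2\to\|1/d\|_{r'}^2\in(0,\infty]$ as $\varepsilon\to0$.*

*(d) Suppose in addition that $\Pr(d\le h)\asymp h^\kappa$ and $\Pr(d_*\le h)\asymp h^{\kappa_*}$ on $(0,1]$, with $1/r+1/\kappa\ne1/2$. With constants that also depend on these tails and on $r$, for $n\ge2$,*
$$\mathcal B\asymp\varepsilon^{1/\max(1/2,\;1/r+1/\kappa)},\qquad
\omega_0\asymp\begin{cases}n^{-\kappa_*/(\kappa_*+2)},&\kappa_*<2,\\ (\log n/n)^{1/2},&\kappa_*=2,\\ n^{-1/2},&\kappa_*>2.\end{cases}$$

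Part (a) recovers a product remainder of the LTC type, and Theorem 2 shows that each product is needed. Part (b) gives doubly robust consistency with no lower bound on the denominators, provided the first stage is consistently estimated.

By part (c), errors of order $o(n^{-1/4})$ in $L^r$ guarantee $\sqrt n\,\mathcal B\to0$ exactly when $1/d\in L^{r'}$. For $r=2$, this means that the first stage is bounded away from zero. In the setting of part (d) with $r=2$, condition (7) becomes
$$\kappa_*>2\quad\text{and}\quad\varepsilon=o\bigl(n^{-1/4-1/(2\kappa)}\bigr).$$

## 6. Discussion

Reflecting the partial sums of the usual pseudo-outcomes makes the one-step estimator minimax, up to constants, however the three denominators approach zero. It costs no efficiency whenever efficiency is attainable.

The lower bound concerns procedures that know only the accuracy of the fits. Smoothness, or knowledge of the learners' function classes (Gu et al., 2026), may permit faster rates. Our constants are not sharp, and we construct confidence bands only under (7). We have not studied the estimator numerically.

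## Supplementary Materials

### S1. Four lemmas

In S1, S2 and S4, the data come from $P\in\mathcal P(\epsilon)$, with nuisances $\eta$ and conditional effect $\tau$. Put
$$e_j=\{e_j(\hat\eta,\eta^\circ)+e_j(\eta,\eta^\circ)\}/2 .$$
Then $0\le e_j\le1$ and $\|e_j\|_r\le\epsilon_j$. Each pairwise distance among $\hat\eta$, $\eta$ and $\eta^\circ$ is at most $2e_j$. Also $\gamma/\hat\gamma\le2/c$ and $G/\hat G\le2/c$.

**Lemma 1 (Reflection).** *Fix $s$ and any $0\le m\le n$. Put $\Xi_k=\sum_{m<i\le k}(\hat\phi_{(i)}-\tau_{(i)})$. Then*
$$\Bigl|\Sigma_n-\sum_{i\le n}\tau_i-\Xi_n\Bigr|\le\max\Bigl\{3m,\ \max_{k>m}(|\Xi_k|-k)\Bigr\}.$$

*Proof.* Call the right side $R$, and put $y_k=\sum_{i\le k}\tau_{(i)}+\Xi_k$ for $k\ge m$. Then $|\Sigma_m-y_m|\le3m\le R$.

Suppose $|\Sigma_{k-1}-y_{k-1}|\le R$. Then $\Sigma_{k-1}+\hat\phi_{(k)}$ lies in $[y_k-R,y_k+R]$. This interval meets $[-2k,2k]$, because $|y_k|\le k+|\Xi_k|\le2k+R$. Projection onto $[-2k,2k]$ therefore keeps the point in the interval. Induction on $k$ finishes the proof. ∎

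**Lemma 2 (Maximal inequality).** *For independent right-continuous processes $W_i$ with $W_i(0)=0$,*
$$E\max_k\Bigl|\sum_{i\le k}(W_i-EW_i)\Bigr|_{\sup}\lesssim\Bigl(\sum_iE|W_i|_{\sup}^2\Bigr)^{1/4}\Bigl(\sum_iE|W_i|_V^2\Bigr)^{1/4}.$$

*Proof.* By symmetrization and Lévy's inequality, it suffices to bound $E|\sum_i\zeta_iW_i|_{\sup}$. Condition on the $W_i$, and put $\mathsf a^2=\sum|W_i|_{\sup}^2$ and $\mathsf v^2=\sum|W_i|_V^2$.

Let $w_i(s)$ be the variation of $W_i$ on $[0,s]$, and put $w=\sum_i|W_i|_V\,w_i$. Then $w$ takes values in $[0,\mathsf v^2]$, and
$$\sum_i\{W_i(s)-W_i(s')\}^2\le|w(s)-w(s')| .$$
The set of vectors $(W_i(s))_i$ therefore has Euclidean covering number at most $1+\mathsf v^2/y^2$ at radius $y$. It contains zero and has radius at most $\mathsf a\le\mathsf v$. Dudley's entropy integral gives
$$E_\zeta\Bigl|\sum_i\zeta_iW_i\Bigr|_{\sup}\lesssim\int_0^{\mathsf a}\sqrt{\log(2+2\mathsf v^2/y^2)}\,dy\lesssim\sqrt{\mathsf a\mathsf v}.\tag{S1}$$
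Take expectations and apply Hölder's inequality. ∎

**Lemma 3 (Conditional moments).** *Let $b=E(\hat\phi\mid X)-\tau$. Where $\hat d>0$,*
$$|b|_{\sup}\lesssim\frac{(e_\gamma+e_G)e_F+e_\gamma e_\pi}{\hat d}+\frac{e_\pi}{\hat d}\min\Bigl(1,\frac{e_\pi+e_F}{\hat d}\Bigr),\qquad E(|\hat\phi|_V^2\mid X)\lesssim\hat d_*^{-2}.$$

*Proof.* Condition on $(Z,A,X)$. By A4, the numerator in $\hat Y$ has mean
$$G(u-)\{F(du)-S(u-)\hat\Lambda(du)\}=-G(u-)\,\hat S(u)\,d(S/\hat S)(u).$$
Since $F(s)=\hat F(s)-\hat S(s)\int_{(0,s]}d(S/\hat S)$, we get
$$E\hat Y(s)-F(s)=\hat S(s)\int_{(0,s]}\Bigl\{1-\frac{G(u-)}{\hat G(u-)}\Bigr\}\,d(S/\hat S)(u).$$
The integrand is $O(e_G)$. Also $|S/\hat S|_V\lesssim e_F$, because $1/\hat S$ is monotone and at most $1/c$. So this difference is $O(e_Ge_F)$.

Now condition on $X$ only. Using $\rho=\tau\delta$ in (1),
$$\begin{aligned}\hat\delta\,b={}&(\hat\tau-\tau)(\hat\delta-\delta)+\sum_z(2z-1)\frac{\gamma_z}{\hat\gamma_z}\{E(\hat Y\mid z,X)-\mu_z\}\\&+\sum_z(2z-1)\Bigl(\frac{\gamma_z}{\hat\gamma_z}-1\Bigr)\{\mu_z-\hat\mu_z-\hat\tau(\pi_z-\hat\pi_z)\}.\end{aligned}$$
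The first sum is $O(e_Ge_F)$, and the second is $O\{e_\gamma(e_F+e_\pi)\}$.

Because $|\tau|_V\le2$, the rescaling moves $\hat\rho/\hat\delta$ by at most its distance from $\tau$. Hence
$$|\hat\tau-\tau|_V\le2|\hat\rho/\hat\delta-\tau|_V=2\,|\hat\rho-\rho-\tau(\hat\delta-\delta)|_V/\hat d\lesssim(e_F+e_\pi)/\hat d .$$
Also $|\hat\tau-\tau|_V\le4$. This proves the first bound.

For the second, let $L=1/\hat G\{(\tilde T\wedge t)-\}$. The integral in $\hat Y$ is a difference of two nondecreasing functions, each at most $L/c$. Therefore $|\hat\phi|_V\lesssim L/(\hat d\hat\gamma_Z)$.

We have $L\le\min[1/\hat G(t),\,2/\{cG(C-)\}]$, and $\Pr\{G(C-)\le y\mid Z,A,X\}\le y$. Integrating gives $E(L^2\mid Z,A,X)\lesssim1/\hat G(t)$. Summing over $z$ with $\gamma_z\lesssim\hat\gamma_z$ completes the proof. ∎

The next lemma shows that discarding the lowest $p$-quantiles of $\hat d$ and $\hat d_*$ leaves errors no larger than the moduli. Let $\mathcal N=\{\hat d<d/2\}$. On $\mathcal N$ we have $e_\pi(\hat\eta,\eta^\circ)>d/4$, so
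$$\Pr(\mathcal N)\le16\,\omega_2(\epsilon_\pi,\epsilon_\pi)\le16\mathcal B .$$

Take $0<p<1$ with $p\ge32\mathcal B$. Let $h$ be a $p$-quantile of $\hat d$, so that $\Pr(\hat d<h)\le p\le\Pr(\hat d\le h)$. Let $h_*$ be a $p$-quantile of $\hat d_*$. Off $\mathcal N$ we have $\hat d\ge d/2$ and $\hat d_*\ge cd_*/2$. With $y_*=2h_*/c$, it follows that
$$w:=\Pr(d\le2h)\ge p/2,\qquad w_*:=\Pr(d_*\le y_*)\ge p/2.\tag{S2}$$
In particular $h,h_*>0$. Put $I=1(\hat d\ge h,\ \hat d_*\ge h_*)$ and $J=I/\hat d_*^2$.

**Lemma 4 (Cutoff).** *We have $E(I|b|_{\sup})\lesssim\mathcal B$. If also $p\ge32\omega_0$, then $EJ\lesssim n\omega_0^2$.*

*Proof.* Let $f,g$ take values in $[0,1]$, with $\|f\|_r\le u$ and $\|g\|_r\le v$. Put $\bar u=\min(1,uw^{-1/r})$, and define $\bar v$ likewise. By Hölder's inequality, any set $\mathcal E$ with $\Pr(\mathcal E)\le2w$ satisfies
$$\|f1_{\mathcal E}\|_2\le\sqrt{2w}\,\bar u,\qquad\|g1_{\mathcal E}\|_2\le\sqrt{2w}\,\bar v.\tag{S3}$$
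The functions $\bar u1(d\le2h)$ and $\bar v1(d\le2h)$ are admissible in both moduli.

*Product terms.* Suppose $\omega_1=\omega_1(u,v)\le\mathcal B$, so that $\omega_1<w$. The admissible pair gives $w\min\{1,\bar u\bar v/(2h)\}\le\omega_1$. The minimum cannot equal one, so $w\bar u\bar v/(2h)\le\omega_1$.

Let $\mathcal E=\mathcal N\cup\{fg>d\}$, which has probability at most $16\mathcal B+\omega_1\le2w$. Off $\mathcal E$, we have $fg/\hat d\le2\min(1,fg/d)$. On $\mathcal E$, use $\hat d\ge h$ and (S3). This gives
$$E(Ifg/\hat d)\le2\omega_1+2w\bar u\bar v/h\le6\omega_1 .$$
Apply this to the pairs $(e_\gamma,e_F)$, $(e_G,e_F)$ and $(e_\gamma,e_\pi)$.

*First-stage term.* Take $f=e_\pi/2$, $g=(e_\pi+e_F)/2$, $u=\epsilon_\pi$ and $v=\epsilon_\pi\vee\epsilon_F$. Then $f\le g$, $\bar u\le\bar v$ and $\omega_2=\omega_2(u,v)<w$. The admissible pair forces $\bar u<2h$ and
$$w\,\frac{\bar u}{2h}\min\Bigl(1,\frac{\bar v}{2h}\Bigr)\le\omega_2 .$$
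Let $\mathcal E=\mathcal N\cup\{f>d\}$. Since $f\le g$, we have $\Pr(f>d)\le\omega_2$, so $\Pr(\mathcal E)\le2w$. Splitting as before,
$$E\Bigl\{I\frac f{\hat d}\min\Bigl(1,\frac g{\hat d}\Bigr)\Bigr\}\le4\omega_2+\frac{2w\bar u}h\min\Bigl(1,\frac{\bar v}h\Bigr)\le12\omega_2 .$$
Lemma 3 now gives the first claim.

*Variance.* Use $f=1(d_*\le y_*)/\sqrt{nw_*}$ in (3). Since $\omega_0<w_*$, this yields $w_*/y_*^2\le n\omega_0^2$. The set $\mathcal N\cup\{d_*\le y_*\}$ therefore contributes at most $2w_*/h_*^2\lesssim n\omega_0^2$ to $EJ$. Its complement contributes at most a constant times $V=E(d_*^{-2};d_*>y_*)$.

If $y_*^2\sqrt{nV}\ge1$, then $f=1(d_*>y_*)/(d_*\sqrt{nV})$ is admissible in (3) and is at most $d_*$. Hence $\sqrt{V/n}\le\omega_0$. Otherwise $\sqrt{V/n}\le1/(ny_*^2)\le\omega_0^2/w_*\le\omega_0$. ∎

### S2. Proof of Theorem 1

Let $p=32(\omega_0+\mathcal B)$. If $p\ge1$, the result follows from $|\hat\Psi-\Psi|\le3$.

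Otherwise, let $m_1$ and $m_2$ count the observations with $\hat d<h$ and with $\hat d_*<h_*$. Let $m$ count those whose smaller rank is at most $m_1\vee m_2$. Then $Em\le2E(m_1+m_2)\le4np$, and $I_{(k)}=1$ for all $k>m$. Define
$$M_k=\sum_{i\le k}I_{(i)}\{\hat\phi_{(i)}-E(\hat\phi_{(i)}\mid X_{(i)})\}.$$
For $k>m$ we have $\Xi_k=M_k-M_m+\sum_{m<i\le k}b_{(i)}$. Lemma 1 therefore gives
$$n|\hat\Psi-\Psi|_{\sup}\le3m+2\sum_iI_i|b_i|_{\sup}+4\max_k|M_k|_{\sup}+\Bigl|\sum_i(\tau_i-\Psi)\Bigr|_{\sup}.$$

The ordering depends only on the covariates. Conditionally on them, Lemmas 2 and 3 bound the mean of $\max_k|M_k|_{\sup}$ by a constant times $(\sum_iJ_i)^{1/2}$. By Lemma 4 and Jensen's inequality, the first three terms have mean $O\{n(\omega_0+\mathcal B)\}$.

The last term has mean $O(\sqrt n)$ by Lemma 2. Finally, $\omega_0\ge n^{-1/2}$ because $d_*\le1$. ∎

### S3. Proof of Theorem 2

Here unprimed quantities belong to $P_0$. The constant $\lambda>0$ is small and depends only on $c$. We use mixtures over fine partitions, following Robins et al. (2009), Balakrishnan et al. (2023) and Jin and Syrgkanis (2025).

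**Step 1: causal realization.** Given nuisances $\eta'$ with $\delta'\ne0$, define $Q'$ by (5). Each $Q'$ has total mass one. If they are all nonnegative, generate data given $X$ as follows.

- Draw $Z,A^0,A^1$ independently, with success probabilities $\gamma_1',\pi_0',\pi_1'$, and put $U=(A^0,A^1)$.
- Draw $T^a$ from $Q'_{a,A^0,A^1}$, independently of $Z$.
- Set $A=A^Z$ and $T=T^A$, and draw $C$ independently from $G'_{ZA}$.

The law of $T$ given $(z,a,X)$ is $\xi'+a\tau'+(a-\pi_z')\nu_z'=F'_{za}$. Assumptions A1, A4–A6 and A7(2) hold at every time, and $Z\perp U\mid X$.

Condition C2 gives $cH\le F_{za}\le H/c$. It also bounds $|\tau|$, $|\nu_z|$ and $|K|$ by $H/c$, where $K$ is defined in (6). Hence, for small $\lambda$, the $F'$ and $Q'$ are nonnegative whenever
$$|\pi'-\pi|\lesssim\lambda,\qquad|F'-F|+|\tau'-\tau|\lesssim\lambda H.\tag{S4}$$

Put $\xi_z'=\mu_z'-\pi_z'\tau$. Then
$$\tau'-\tau=(\xi_1'-\xi_0')/\delta'.\tag{S5}$$
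We use two operations in arm $z$.

- An *outcome move* of size $y$ adds $yK$ to both $F_{z0}$ and $F_{z1}$. It gives $\xi_z'=\xi+yK$.
- A *treatment move* of size $y$ adds $y$ to $\pi_z$. It gives $\xi_z'=\xi+y\nu_z$.

Note that $K$ has total mass zero, vanishes on $(0,t_0]$, and satisfies $K(t)=1$.

**Step 2: four pairs of perturbations.** For $\varsigma=\pm1$ we construct conditional laws $P^\varsigma$ given $X$. In each construction the law of $O$ given $X$ is affine in $\varsigma$, and its average over $\varsigma$ is that of $P_0$. Define
$$\theta=E\bigl[\{\tau^{+}(t)+\tau^{-}(t)\}/2-\tau(t)\bigr].$$
The functions $f,g$ take values in $[0,1]$ and obey the $L^r$ bounds of the two nuisances named.

*(i) Instrument and outcome.* Decrease $g$ so that $fg\le d$, which leaves $\min(1,fg/d)$ unchanged. Put $\alpha=\lambda f$, $\beta=\lambda g\operatorname{sgn}\delta$, $\alpha_1=\alpha\gamma_0$ and $\alpha_0=-\alpha\gamma_1$.

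Replace $\gamma_z$ by $\gamma_z(1+\varsigma\alpha_z)$, and make an outcome move of size $\varsigma\beta/(1+\varsigma\alpha_z)$ in each arm. The products $\gamma_z'F_{za}'$ are affine in $\varsigma$. By (S5),
$$\tau'-\tau=-\frac{\alpha\beta K}{\delta(1+\varsigma\alpha_0)(1+\varsigma\alpha_1)} .$$
So $f,g$ can be chosen with $|\theta|\gtrsim\omega_1(\epsilon_\gamma,\epsilon_F)$.

*(ii) Censoring and outcome.* Choose $\alpha,\beta$ as in (i). In both cells with $a=1$, multiply the law of $C$ by $1+\varsigma\alpha$ on $(t_0,\infty]$, and by $1-\varsigma\alpha G(t_0)/\{1-G(t_0)\}$ on $(0,t_0]$. Add $\varsigma\beta K/\{\pi_1(1+\varsigma\alpha)\}$ to $F_{11}$, and add $\varsigma\beta K/(1-\pi_0)$ to $F_{00}$.

Only the cell $(1,1)$ has both laws changed. There, on $\{C>t_0\}$, the joint law of $(T,C)$ is affine in $\varsigma$. On $\{C\le t_0\}$, all values $T>t_0$ produce the same observation, so $K$ contributes nothing and the observed law is again affine. By (S5),
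$$\tau'-\tau=-\frac{\alpha\beta K}{\delta(1+\varsigma\alpha)} .$$
So $f,g$ can be chosen with $|\theta|\gtrsim\omega_1(\epsilon_G,\epsilon_F)$.

*(iii) Treatment and outcome.* Fix $\iota\in\{-1,1\}$. On the set $\{\iota\nu_1(t)\ge0\}$, put $\alpha=\lambda\min(1,f/d)$ and $\beta=\iota\lambda\min(1,g/d)$. Elsewhere put $\alpha=\beta=0$.

Make a treatment move of size $\varsigma\alpha\delta$ in arm 1, and an outcome move of size $-\varsigma\beta\delta$ in arm 0. Then $\delta'=\delta(1+\varsigma\alpha)$ and
$$\tau'-\tau=\frac{\varsigma(\alpha\nu_1+\beta K)}{1+\varsigma\alpha} .$$
At time $t$, the average over $\varsigma$ is $-\alpha\{\alpha\nu_1(t)+\beta\}/(1-\alpha^2)$, whose sign does not vary with $x$. For one of the two choices of $\iota$,
$$|\theta|\gtrsim E\bigl\{\min(1,f/d)\min(1,g/d)+|\nu_1(t)|\min(1,f/d)^2\bigr\}.$$
This gives $|\theta|\gtrsim\omega_2(\epsilon_\pi,\epsilon_F)$. If $\epsilon_\pi>\epsilon_F$, part 3 of C2 also gives $|\theta|\gtrsim\omega_2(\epsilon_\pi,\epsilon_\pi)$. Here we use that, by Cauchy–Schwarz, $\omega_2(u,u)=\sup E\min(1,f/d)^2$.

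*(iv) Instrument and treatment.* This is needed only if $\epsilon_\pi>\epsilon_F$. Perturb $\gamma$ as in (i), and put $\beta=\lambda(g\wedge d)\operatorname{sgn}\delta$. Make a treatment move of size $\varsigma\beta/\{\nu_z(t)(1+\varsigma\alpha_z)\}$ in each arm.

The joint law of $(Z,A)$ is affine in $\varsigma$, and $\delta'/\delta\in[1/2,2]$. By (S5),
$$\tau'(t)-\tau(t)=-\frac{\alpha\beta}{\delta'(1+\varsigma\alpha_0)(1+\varsigma\alpha_1)} .$$
Hence $|\theta|\gtrsim E\{f\min(1,g/d)\}$. Now
$$\min(1,fg/d)\le f\min(1,g/d)+\min(1,g/d)^2 .$$
So either (iii) or (iv) gives $|\theta|\gtrsim\omega_1(\epsilon_\gamma,\epsilon_\pi)$.

In all four constructions (S4) holds, and so do A2, A3, $\gamma'\le2\gamma$ and $G'\le2G$. For small $\lambda$, the two perturbed nuisances have pointwise errors at most $f$ and $g$, and the others are unchanged. The constructions cover every term of (4), so one of them has $|\theta|\gtrsim\mathcal B$.

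**Step 3: mixing.** Assume $\mathcal B>0$, since otherwise the first claim is trivial. Partition $\mathcal X$ into $\ell$ sets of equal probability. Draw an independent fair sign for each set, and use $P^\varsigma$ on a set with sign $\varsigma$. Every resulting law belongs to $\mathcal P(\epsilon)$. Its ATE at time $t$ has prior mean $\Psi(t;P_0)+\theta$ and prior variance at most $1/\ell$.

Given covariates that fall in distinct sets, the mixture law of the sample equals its law under $P_0$. The total variation distance between the mixture and $P_0^n$ is therefore at most $n^2/\ell$.

Consider the event $\{|\tilde\Psi-\Psi(t;P_0)|\ge|\theta|/2\}$. If its $P_0$-probability is at least $1/2$, the first claim holds at $P_0$. Otherwise, as $\ell\to\infty$, the mixture probability of an error of at least $|\theta|/4$ has lower limit at least $1/2$. This proves the first claim.

**Step 4: sampling noise.** Take $f$ from C3, and put $\beta=\min(d,f/\sqrt q)$. In the first cell $(z,a)$ that attains $q(x)$, add
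$$\frac{\lambda(2z-1)(\operatorname{sgn}\delta)\,\beta K}{\Pr(A=a\mid z,x)}$$
to $F_{za}$. The resulting law $P'$ satisfies (S4) and lies in $\mathcal P(\epsilon)$. Its ATE at time $t$ exceeds that of $P_0$ by $\lambda E\min(1,f/d_*)\ge\lambda c\,\omega_0$.

The perturbation does not affect observations on $\{C\le t_0\}$. By data processing and part 2 of C2, the observed laws satisfy
$$\chi^2(P',P_0)\lesssim\lambda^2E\{\gamma_zG_{za}(t_0)\beta^2\}\lesssim\lambda^2E(q\beta^2)\le\lambda^2/n .$$
For small $\lambda$, the two $n$-sample laws are within $1/2$ in total variation. So any estimator errs by at least $\lambda c\,\omega_0/2$ with probability at least $1/4$ under one of them. Using the larger of the two lower bounds completes the proof. ∎

### S4. Proof of Theorem 3

**Part (a).** Take $p=(\mathcal Bn^{-1/2})^{1/2}+1/n$. Then $\mathcal B/p\to0$ and $\sqrt n\,p\to0$. Use the notation of S1 and S2.

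By (S2) and Markov's inequality, $p/h_*^2\lesssim E(d_*^{-2})$. Therefore
$$J\lesssim d_*^{-2}+1_{\mathcal N}/h_*^2,\qquad \Pr(\mathcal N)/h_*^2\lesssim E(d_*^{-2})\,\mathcal B/p\to0 .$$
Thus $J$ is asymptotically uniformly integrable. In particular,
$$\sum_{k\le n^{3/4}}J_{(k)}\le n^{7/8}+\sum_iJ_i1(J_i>n^{1/8})=o_p(n).$$
Lemmas 2 and 3 give $\max_{k\le n^{3/4}}|M_k|_{\sup}=o_p(\sqrt n)$ and $\max_k|M_k|_{\sup}=O_p(\sqrt n)$. It follows that $\max_k(|M_k|_{\sup}-k)_+=o_p(\sqrt n)$.

Also $m=o_p(\sqrt n)$, and $\sum_iI_i|b_i|_{\sup}=o_p(\sqrt n)$ by Lemma 4. Lemma 1 now yields
$$|\hat\Psi-\mathbb P_n\psi|_{\sup}=o_p(n^{-1/2}),\qquad\psi:=\tau+I\{\hat\phi-E(\hat\phi\mid X)\},$$
where $P_n\psi=\Psi(\cdot\,;P_n)$.

We next compare $\psi$ with $\phi^\circ$. Lemma 3, applied to both $\hat\eta$ and $\eta^\circ$, gives
$$E(|\psi-\phi^\circ|_V^2\mid X)\lesssim J+d_*^{-2}.$$
Fix $y>0$. On $\{d_*>y\}\setminus\mathcal N$, all denominators in $\hat\phi$ and $\phi^\circ$ are bounded below. There, (1) and Lemma 3 bound $|\hat\phi-\phi^\circ|_{\sup}+|b|_{\sup}$ by $\sum_je_j$ times a constant depending on $y$ and $c$.

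Now $\sum_j\|e_j\|_2\to0$, $\Pr(\mathcal N)\to0$ and $\Pr(I=0)\le2p\to0$. Letting $y\downarrow0$ and using uniform integrability,
$$E|\psi-\phi^\circ|_{\sup}^2\to0,\qquad E\bigl(I|\hat\phi-\phi^\circ|_{\sup}^2\bigr)\to0.\tag{S6}$$
Lemma 2 gives $|(\mathbb P_n-P_n)(\psi-\phi^\circ)|_{\sup}=o_p(n^{-1/2})$, which proves the expansion.

For the normal limit, the set $\{d_*\le y\}$ contributes at most a constant times $E(d_*^{-2};d_*\le y)$ to $P_n\phi^\circ(t)^2$. On its complement, $\phi^\circ(t)$ is bounded. As a function of either $T$ or $C$, it has uniformly bounded variation and is constant beyond $t$.

Conditional independence and convergence of the nuisances therefore imply that the first two moments of $\phi^\circ(t)$ under $P_n$ converge to those under $P_0$. The same splitting verifies Lindeberg's condition.

**Part (b).** Since $E|D|_V^2<\infty$, the process $D$ is a difference of two nondecreasing, right-continuous processes with square-integrable endpoints. Such processes satisfy the central limit theorem in $\ell^\infty[0,t]$ (van der Vaart and Wellner, 1996, Example 2.11.16). The conditional multiplier central limit theorem (their Theorem 2.9.6) shows that $n^{-1/2}\sum_k\zeta_kD_{(k)}$ has the same limit, conditionally in probability.

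It remains to compare this process with the stated one. With probability tending to one, $m\le\sqrt n$, so $I_{(k)}=1$ for all $k>\sqrt n$. There are three differences.

- Replacing $\hat\phi$ by $\phi^\circ$ for $k>\sqrt n$ has an $o_p(1)$ effect, by (S1) and (S6).
- Adding the first $\lfloor\sqrt n\rfloor$ terms has an $o_p(1)$ effect, by (S1) and the integrability of $|D|_V^2$.
- Replacing $\hat\Psi$ by $\Psi$ changes the process by $|\hat\Psi-\Psi|_{\sup}\,O_p(1)=o_p(1)$.

**Part (c).** The assumed convergence along all sequences gives uniform tightness, so Theorem 2 shows that $\sqrt n\,\omega_0$ is bounded. For $y>0$, put $V_y=E(d_*^{-2};d_*>y)$. If $V_y>0$, the function $f=1(d_*>y)/(d_*\sqrt{nV_y})$ is admissible in (3), and is at most $d_*$ for large $n$. Hence $\liminf\sqrt n\,\omega_0\ge\sqrt{V_y}$. Letting $y\downarrow0$ gives $E(d_*^{-2})<\infty$.

Suppose that $\sqrt n\,\mathcal B$ does not tend to zero. Along a subsequence, Step 2 of S3 gives shifts $\theta_n$ of one sign, say positive, with $\sqrt n\,\theta_n$ bounded below. Use Step 3 with $\ell=n^3$, and consider the event
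$$\{\tilde\Psi\le\Psi(t;P_0)+\theta_n/2\}.$$
Its probability under $P_0$ has lower limit above $1/2$. By uniform convergence over $\mathcal P(\epsilon_n)$, its probability under the mixture has upper limit below $1/2$. This is impossible, because the two laws are within $1/n$ in total variation. ∎

### S5. Proof of Corollary 1

For (a), constant test functions give the lower bounds, and Cauchy–Schwarz gives the upper bounds.

For (b), use the following bounds, valid for every $h\in(0,1]$ and $j=1,2$:
$$\omega_0\le\Pr(d_*\le h)+n^{-1/2}/h,\qquad\omega_j(u,v)\le\Pr(d\le h)+uv/h^2 .$$

For (c), note that $\min(1,fg/d)\le\min(1,f/d)\min(1,g/d)$, so $\omega_1\le\omega_2$. Hölder's inequality gives $\omega_2(\varepsilon,\varepsilon)\le\varepsilon^2\|1/d\|_{r'}^2$.

Conversely, let $f_0\ge0$ be bounded and supported on some set $\{d>h\}$, with $\|f_0\|_r\le1$. For small $\varepsilon$, the choice $f=g=\varepsilon f_0$ gives $\omega_2(\varepsilon,\varepsilon)\ge\varepsilon^2\|f_0/d\|_2^2$. The supremum of $\|f_0/d\|_2$ over such $f_0$ is $\|1/d\|_{r'}$.

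For (d), if $1/r+1/\kappa<1/2$, then $\|1/d\|_{r'}<\infty$ and $\mathcal B\asymp\varepsilon^2$. Otherwise let $h^{1+\kappa/r}=\varepsilon$. Then
$$\omega_2(\varepsilon,\varepsilon)\le\Pr(d\le h)+\varepsilon^2\|1(d>h)/d\|_{r'}^2\lesssim h^\kappa,$$
and $f=g$ proportional to $h1(d\le h)$ attains this order.

Finally, with $h=n^{-1/(\kappa_*+2)}$,
$$\omega_0\le\Pr(d_*\le h)+\{E(d_*^{-2};d_*>h)/n\}^{1/2},$$
which has the stated order. That order is attained by $f$ proportional to $h1(d_*\le h)$ if $\kappa_*<2$, by $f$ proportional to $1(d_*>h)/(d_*\sqrt{n\log n})$ if $\kappa_*=2$, and by a constant $f$ if $\kappa_*>2$. ∎
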